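# ERROR CONTROL VERSUS ACCURACY FOR TOTAL VARIATION MINIMIZATION WITH CONTINUOUS AFFINE ELEMENTS ON BISECTION MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous, piecewise affine Galerkin approximations of the total variation denoising problem on bisection meshes with $N$ elements, for bounded data and a jump set that is not aligned with the mesh directions. In two dimensions we prove that the product of the $L^2$ error and the primal-dual gap estimator is at least $cN^{-1/2}$, and that the error is at least $cN^{-1/3}$. For a disc and for a straight edge both bounds are attained if the initial triangulation is transversal to the edge. In this setting, coarsening a uniform mesh improves the order of the error from $h^{1/3}$ to $h^{2/5}$, and no coarsening does better.

*Key words and phrases.* Total variation, finite elements, bisection, coarsening, primal-dual gap, lower bounds.

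## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain, $g\in L^\infty(\Omega)$, and $\alpha>0$. The model of [ROF92] replaces the image $g$ by the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of
$$E(v)=\int_\Omega|Dv|+\frac\alpha2\|v-g\|^2,$$
where $\|\cdot\|$ is the norm in $L^2(\Omega)$. The Galerkin solution $u_h$ minimizes $E$ among the continuous, piecewise affine functions on a triangulation with $N$ elements. Building on [Rep00, HK04], Bartels [Bar15] controls the error of any approximation $v$ by
$$\frac\alpha2\|u-v\|^2\le\eta^2(v):=E(v)-E(u)\le E(v)+D(q)=:\eta_{DP}^2(v,q).\tag{1.1}$$
Here $D(q)=\frac1{2\alpha}\|\operatorname{div}q+\alpha g\|^2-\frac\alpha2\|g\|^2$, and $q\in H_N(\operatorname{div};\Omega)$ satisfies $|q|\le1$. The second inequality is an equality for an exact dual solution, so $\eta$ is the best value of the estimator that any dual solver can deliver.

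In [Bar15] the estimator steers both refinement and coarsening. The experimental rate $\eta_{DP}\sim N^{-1/4}$ is reported there, whereas a planar, piecewise constant function with a smooth edge can be approximated at the rate $N^{-1/2}$. We ask how much of this difference a better choice of meshes can recover, and whether the estimator would recognize the better meshes.

The known improvements of the classical bound $\|u-u_h\|\le Ch^{1/4}$, cf. [WL11, BNS14], to the order $h^{1/2}$ change the functional [BNS15] or the element [CP20]. For Crouzeix–Raviart elements on graded meshes, the rate $N^{-1/2}$ is obtained up to at most a logarithm in [BTW22], for piecewise constant solutions and under assumptions on a dual solution. The estimator is developed further in [BM20, BK23]. In [BTW22] it is observed that meshes generated by the estimator give lower rates than graded ones, and the suggested reason is that the estimator controls more than the $L^2$ error. The closest lower bound known to us is due to Caillaud and Chambolle [CC23]. They show that isotropic finite differences on uniform grids have an energy error of order $h^{2/3}$ at a diagonal edge. A lower bound for the energy does not by itself determine the $L^2$ error, and we will see that the two have different optimal meshes.

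Bisection produces only finitely many side directions. Assume that a part of the jump set of $u$ of positive measure is parallel to none of them. For $d=2$, Theorem 3.1 shows that on every such mesh, however it is graded,
$$\|u-u_h\|\,\eta(u_h)\ge cN^{-1/2},\qquad \|u-u_h\|\ge c\max\{N^{-1/3},h_{\min}^{2/5}\}.\tag{1.2}$$
Thus the rate $N^{-1/2}$ cannot be reached. Moreover, the estimator is inefficient for the $L^2$ error on every sequence of these meshes on which the error is $o(N^{-1/4})$.

We then show that (1.2) is sharp. We use the disc of [Bar15, Example 5.4] and a straight edge, together with any initial triangulation that is transversal to the edge. The meshes have size $h$ in a band of width $\varepsilon$ around the edge and are as coarse as possible elsewhere. All orders in the following table are proved from above and below.

| mesh | $N$ | $\Vert u-u_h\Vert$ | $\eta(u_h)$ |
|---|---|---|---|
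| uniform | $h^{-2}$ | $h^{1/3}$ | $h^{1/3}$ |
| $\varepsilon=h^{2/3}$ | $h^{-4/3}$ | $h^{1/3}\sim N^{-1/4}$ | $h^{1/3}\sim N^{-1/4}$ |
| $\varepsilon=h^{4/5}$ | $h^{-6/5}$ | $h^{2/5}\sim N^{-1/3}$ | $h^{1/5}\sim N^{-1/6}$ |
| $\varepsilon=h$ | $h^{-1}$ | $1$ | $1$ |

The spaces decrease from row to row. Removing degrees of freedom can therefore improve the order of the error while the order of the estimator deteriorates. The reason is that a coarse mesh prevents the discrete solution from smearing the edge. We do not prove sharpness for $d=3$, nor that the rate $N^{-1/3}$ is attained without transversality.

Section 2 collects notation and consequences of optimality. The lower bounds are proved in Section 3. Section 4 analyzes Galerkin solutions on band meshes, and Section 5 derives the optimal rates.

## 2. Preliminaries

Constants $c,C>0$ may depend on the data and on the family of triangulations, but not on its individual members. We write $A\sim B$ if $cA\le B\le CA$.

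**2.1. Function spaces.** The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$. The space $H_N(\operatorname{div};\Omega)$ consists of the $L^2$ vector fields with divergence in $L^2$ and vanishing normal trace.

The jump set $J_v$ of $v\in BV(\Omega)$ is countably rectifiable, with normal $\nu_v$ and traces $v^\pm$. On $J_v$ we have $Dv=(v^+-v^-)\nu_v\mathcal H^{d-1}$. We use two further facts from [AFP00, Theorems 2.39, 3.103, 3.108].

*Reshetnyak's theorem.* If $v_n\to v$ in $L^1(\Omega)$ and $\int_\Omega|Dv_n|\to\int_\Omega|Dv|$, then for every bounded continuous $f$ on $\Omega\times S^{d-1}$,
$$\int_\Omega f\Big(x,\frac{Dv_n}{|Dv_n|}\Big)|Dv_n|\to\int_\Omega f\Big(x,\frac{Dv}{|Dv|}\Big)|Dv|.$$

*Slicing.* For almost every $y\in\mathbb R^{d-1}$ the function $v(y,\cdot)$ has bounded variation, and its essential one-sided limits at every $t$ with $(y,t)\in J_v$ are $v^\pm(y,t)$ in some order. For open $U\subset\Omega$, the integral over $y$ of its variation on the section of $U$ is at most $\int_U|Dv|$.

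**2.2. Finite element spaces.** Let $\mathbb T$ be a uniformly shape regular family of conforming triangulations of $\Omega$ into closed simplices. For $\mathcal T\in\mathbb T$ we set $N=\#\mathcal T$. The diameters of an element $T$ and a side $F$ are $h_T$ and $h_F$, and $h_{\min}=\min_Th_T$. The space of continuous, elementwise affine functions is $\mathcal S^1(\mathcal T)$, and $\mathcal I_h$ is the nodal interpolation operator. For the minimizer $u_h$ of $E$ in $\mathcal S^1(\mathcal T)$ we abbreviate
$$e_h=\|u-u_h\|,\qquad\eta_h=\eta(u_h).$$

**2.3. Bisection.** For $d=2$, a *bisection mesh* is a conforming triangulation obtained from a fixed $\mathcal T_0$ by newest vertex bisection. These meshes are uniformly shape regular, and an element of generation $\ell(T)$ satisfies $h_T\sim2^{-\ell(T)/2}$. Every side of a descendant of $T\in\mathcal T_0$ is parallel to a side or a median of $T$. This is clear for a halved square and follows in general by affine invariance.

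We assume that the refinement edges of $\mathcal T_0$ satisfy the usual matching condition, which can always be arranged [BDD04]. Then the following holds [BDD04, Ste08]. The elements of any one generation form a conforming mesh. If an element $T$ is bisected and conformity is restored with as few bisections as possible, every new element $T'$ satisfies
$$\ell(T')\le\ell(T)+1,\qquad\operatorname{dist}(T',T)\le C2^{-\ell(T')/2}.\tag{2.1}$$

**2.4. Optimality.** Let $\Pi$ denote truncation to the interval $[-\|g\|_{L^\infty},\|g\|_{L^\infty}]$, and set $\Lambda=2\alpha\|g\|_{L^\infty}$. The first part of the next lemma rests on a standard homogeneity argument.

**Lemma 2.1.** *(i) We have $(u-u_h,1)=0$, $\|u_h\|\le\|u\|$, and*
$$\eta_h^2\le\alpha(u-u_h,u)\le2\eta_h^2.\tag{2.2}$$
*In particular, $\eta_h^2\le\alpha\|u\|e_h$.*

*(ii) For Lipschitz continuous functions $v$ and $\phi$ we have*
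$$\int_\Omega|\nabla v|\,dx\le\int_\Omega|\nabla(v+\phi)|\,dx+\Lambda\|\phi\|_{L^1}+\eta^2(v).\tag{2.3}$$

*Proof.* (i) Variation by constants shows that $u$ and $u_h$ have the same mean as $g$. Differentiating $t\mapsto E(tu)$ at $t=1$ gives $\int_\Omega|Du|=\alpha(g-u,u)$, hence $E(u)=\frac\alpha2(\|g\|^2-\|u\|^2)$. The same holds for $u_h$. Therefore
$$0\le\eta_h^2=\frac\alpha2\big(\|u\|^2-\|u_h\|^2\big)=\alpha(u-u_h,u)-\frac\alpha2e_h^2,$$
and (1.1) yields (2.2).

(ii) The function $t\mapsto\frac\alpha2(\Pi t-g(x))^2$ has Lipschitz constant $\Lambda$ and is bounded by $\frac\alpha2(t-g(x))^2$. Hence
$$E(v)-\eta^2(v)\le E(\Pi(v+\phi))\le\int_\Omega|\nabla(v+\phi)|\,dx+\frac\alpha2\|v-g\|^2+\Lambda\|\phi\|_{L^1}.\qquad\square$$

For vectors $\xi\ne0$ and $\zeta$, the inequality $2|\xi||\xi+\zeta|\le|\xi|^2+|\xi+\zeta|^2$ gives
$$|\xi+\zeta|\le|\xi|+\frac{\xi}{|\xi|}\cdot\zeta+\frac{|\zeta|^2}{2|\xi|}.\tag{2.4}$$

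## 3. A lower bound for the product of error and estimator

We impose the following obliqueness condition.

**(O)** There are an open set $U\subset\Omega$ and a finite set $\Sigma=-\Sigma\subset S^{d-1}$ such that $\Sigma$ contains the normals of all sides that meet $U$, for all $\mathcal T\in\mathbb T$, and
$$\mathcal H^{d-1}\big(\{x\in J_u\cap U:\nu_u(x)\notin\Sigma\}\big)>0.$$

For instance, if $d=2$ and $u$ jumps across a circular arc, then (O) holds for the bisection meshes of every $\mathcal T_0$. It also holds for red-green-blue refinements of halved squares with the hypotenuses as reference edges. No regularity of $u$ or of a dual solution is assumed.

**Theorem 3.1.** *Let $g\in L^\infty(\Omega)$ and assume (O). There are $c,\eta_0>0$ such that for all $\mathcal T\in\mathbb T$ and all $v_h\in\mathcal S^1(\mathcal T)$ with $\eta(v_h)\le\eta_0$ we have*
$$\|u-v_h\|^{2-2/d}\,\eta(v_h)\ge cN^{-1/d},\qquad\|u-v_h\|^2\,\eta(v_h)\ge ch_{\min}.\tag{3.1}$$
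*The Galerkin solution satisfies (3.1) on every $\mathcal T\in\mathbb T$, and*
$$e_h\ge cN^{-2/(5d-4)},\qquad e_h\ge ch_{\min}^{2/5},\qquad\eta_h\ge cN^{-1/(3d-2)}.\tag{3.2}$$

The proof has three steps. Kinks in the level sets cost energy. The slope of $v_h$ cannot change across an oblique side without producing a kink. Finally, a small error forces a large change of slope near the jump set.

**3.1. Kinks of level sets.** Given $v_h\in\mathcal S^1(\mathcal T)$, let $\omega=\nabla v_h/|\nabla v_h|$ where $\nabla v_h\ne0$. For $\lambda>0$ let $\mathcal F_\lambda$ be the set of interior sides $F=T_+\cap T_-$ with $|\nabla v_h|\ge\lambda$ on both $T_+$ and $T_-$. With the normal $n_F$ pointing out of $T_+$ we set
$$j_F=(\omega|_{T_+}-\omega|_{T_-})\cdot n_F.$$
The following estimate uses the bubble function technique of [Ver96].

**Lemma 3.1.** *There are $c_0,C>0$, independent of $\lambda$ and $v_h$, such that*
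$$R:=\lambda\sum_{F\in\mathcal F_\lambda,\ |j_F|\ge c_0h_F}h_F^d\,j_F^2\le C\eta^2(v_h).$$

*Proof.* Let $B_F$ be the product of the nodal basis functions of the vertices of $F$. It is supported in $T_+\cup T_-$, vanishes on all other sides, and satisfies
$$\int_FB_F\,ds\ge c_1h_F^{d-1},\qquad\|B_F\|_{L^1}\le c_2h_F^d,\qquad\|\nabla B_F\|^2\le c_2h_F^{d-2}.$$
For $t>0$ put $\phi=-t\lambda\sum h_Fj_FB_F$, with the same range of summation as in $R$. Then $|\nabla v_h|\ge\lambda$ on the support of $\phi$. Elementwise integration by parts gives
$$\int_{\operatorname{supp}\phi}\omega\cdot\nabla\phi\,dx=\sum j_F\int_F\phi\,ds\le-c_1tR.$$
We also have $\|\nabla\phi\|^2\le(d+1)c_2t^2\lambda R$ and $\|\phi\|_{L^1}\le c_2tR/c_0$. Hence (2.3) and (2.4) imply
$$tR\,\big(c_1-(d+1)c_2t/2-\Lambda c_2/c_0\big)\le\eta^2(v_h).$$
We fix $c_0$ large and $t$ small so that the bracket is at least $c_1/2$. $\square$

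**3.2. Steep oblique elements.** Let $\psi(t)=\min\{1,\max\{0,t-1\}\}$. For $0<\vartheta<1$ and $\lambda>0$ define
$$\sigma(\omega)=\psi\big(\operatorname{dist}(\omega,\Sigma)/\vartheta\big),\qquad G_\lambda(\xi)=\psi(|\xi|/\lambda)\,\sigma(\xi/|\xi|),\qquad G_\lambda(0)=0.$$
The elementwise constant function $w_h=G_\lambda(\nabla v_h)$ marks the elements on which the gradient is large and not aligned with a normal of the mesh.

**Lemma 3.2.** *With $m=\lambda^{-1}\int_\Omega|\nabla v_h|\,dx$ and a constant depending on $\vartheta$, we have*
$$\int_U|Dw_h|\le Cm+C\lambda^{-1/2}\eta(v_h)\min\big\{N^{1/d}m^{1/2-1/d},\,h_{\min}^{-1}m^{1/2}\big\}.$$

*Proof.* Let $F$ be a side that meets $U$ and across which $w_h$ jumps. Denote the adjacent gradients by $\xi_\pm$, where we may assume $G_\lambda(\xi_+)>0$. Since $v_h$ is continuous, they have the same tangential part $\xi_F$.

Put $s_+=n_F\cdot\xi_+/|\xi_+|$. The direction of $\xi_+$ has distance more than $\vartheta$ from $\pm n_F$, so $1-s_+^2\ge1-|s_+|>\vartheta^2/2$. Since $|\xi_+|>\lambda$, this gives $|\xi_\pm|\ge|\xi_F|\ge\vartheta\lambda/2$. Thus $F$ belongs to $\mathcal F:=\mathcal F_{\vartheta\lambda/2}$.

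With $s_-=n_F\cdot\xi_-/|\xi_-|$ we have $\xi_\pm=\xi(s_\pm)$ for the curve
$$\xi(s)=\xi_F+|\xi_F|\,s(1-s^2)^{-1/2}n_F,\qquad-1<s<1.$$
The function $G_\lambda(\xi(s))$ vanishes where $1-s^2\le\vartheta^2/2$. Elsewhere we have $|\xi'(s)|=|\xi_F|(1-s^2)^{-3/2}\le C|\xi_F|$. The local Lipschitz constant of $G_\lambda$ at $\xi(s)$ is at most $C/|\xi(s)|\le C/|\xi_F|$. Consequently,
$$|G_\lambda(\xi_+)-G_\lambda(\xi_-)|\le C|s_+-s_-|=C|j_F|.$$

We sum over the sides and treat those with $|j_F|<c_0h_F$ separately. The Cauchy–Schwarz inequality and Lemma 3.1 give
$$\int_U|Dw_h|\le C\sum_{F\in\mathcal F}h_F^{d-1}|j_F|\le C\sum_{F\in\mathcal F}h_F^d+C\lambda^{-1/2}\eta(v_h)\Big(\sum_{F\in\mathcal F}h_F^{d-2}\Big)^{1/2}.$$
The definition of $\mathcal F$ implies $\sum_{\mathcal F}h_F^d\le Cm$. The last sum is therefore bounded by $Ch_{\min}^{-2}m$ and, by Hölder's inequality, also by $CN^{2/d}m^{1-2/d}$. $\square$

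Under (O) we have $\|u-v_h\|>0$, since $u$ has jumps.

**Lemma 3.3.** *Assume (O). There are $\vartheta,\kappa,c,\eta_0>0$ such that the choice $\lambda=\kappa\|u-v_h\|^{-2}$ gives $\int_U|Dw_h|\ge c$ whenever $\eta(v_h)\le\eta_0$.*

*Proof.* By (O) there are $\delta>0$, $0<\vartheta<1$, and a compact set $K\subset J_u\cap U$ of positive $\mathcal H^{d-1}$ measure on which
$$|u^+-u^-|\ge6\delta,\qquad\operatorname{dist}(\nu_u,\Sigma)\ge2\vartheta.$$
Since $K$ is rectifiable, its projection $K'$ along some coordinate axis has $(d-1)$-dimensional measure $a>0$. We take this axis to be the last one, write $x=(y,t)$, and set $\kappa=a\delta^3/64$. We choose $\zeta\in C_c(U;[0,1])$ with $\zeta=1$ near $K$ and $\int_{U\setminus K}\zeta|Du|<a\delta/8$.

Consider any sequence of finite element functions $v_n$ with $\eta(v_n)\to0$. Let $e_n=\|u-v_n\|$, and let $\lambda_n$, $\omega_n$, $w_n$ be the associated quantities. It suffices to show that
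$$\liminf_{n\to\infty}\int_U|Dw_n|\ge a/8.\tag{3.3}$$

By (1.1) we have $e_n\to0$, and hence $\int_\Omega|\nabla v_n|\,dx\to\int_\Omega|Du|$. Let $V$ be a bound for these integrals, and let $Z_n$ be the set where $\nabla v_n\neq0$ and $\sigma(\omega_n)<1/2$. We apply Reshetnyak's theorem with $f=2\zeta(1-\sigma)$. Since $\sigma(\pm\nu_u)=1$ on $K$, we obtain $\int_{Z_n}\zeta|\nabla v_n|\,dx\le a\delta/4$ for large $n$. By Chebyshev's inequality there is then a set $M_n$ of measure at most $3a/4$ such that, on the line over every $y\notin M_n$,
$$\int|u-v_n|^2\,dt\le\frac{4e_n^2}a,\qquad\int_{Z_n}\zeta|\nabla v_n|\,dt\le\delta,\qquad\int|\nabla v_n|\,dt\le\frac{4V}a.\tag{3.4}$$

For almost every $y\in K'$ the slicing theorem applies, and the line over $y$ meets the sides of each mesh in finitely many points. Fix such a $y$ and a point $(y,t_0)\in K$. Choose $\rho>0$ so small that on $I=(t_0-\rho,t_0+\rho)$ we have $\zeta(y,\cdot)=1$, and that on each half of $I$ the function $u(y,\cdot)$ differs almost everywhere by at most $\delta$ from its one-sided limit at $t_0$. Let $n$ be so large that
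$$\rho_n:=8e_n^2/(a\delta^2)<\rho,\qquad4V/(a\lambda_n)<\rho,$$
and suppose that $y\notin M_n$.

By the first bound in (3.4), each half of $I_n=(t_0-\rho_n,t_0+\rho_n)$ contains a set of positive length on which $|u-v_n|\le\delta$. Hence $\int_{I_n}|\nabla v_n|\,dt\ge2\delta$. The set $Z_n$ contributes at most $\delta$ to this integral. The points with $|\nabla v_n|\le2\lambda_n$ contribute at most $4\lambda_n\rho_n=\delta/2$. Therefore $w_n\ge1/2$ on a subset of $I$ of positive length. By the third bound in (3.4), $w_n$ also vanishes on a subset of $I$ of positive length.

Let $W_n(y)$ be the variation of $w_n(y,\cdot)$ on the section of $U$. We have shown that $\liminf_n(2W_n+\chi_{M_n})\ge1$ almost everywhere in $K'$. Fatou's lemma and $|M_n|\le3a/4$ give (3.3). $\square$

*Proof of Theorem 3.1.* Let $e=\|u-v_h\|$ and choose $\vartheta$ and $\lambda$ as in Lemma 3.3. We may assume $\eta_0\le1$. Since $\int_\Omega|\nabla v_h|\,dx\le E(u)+1$, we have $m\le Ce^2$. Lemmas 3.2 and 3.3 give
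$$c\le Ce^2+C\eta(v_h)\min\big\{N^{1/d}e^{2-2/d},\,h_{\min}^{-1}e^2\big\}.$$
By (1.1) the first term on the right can be absorbed after decreasing $\eta_0$. This proves (3.1).

If $\eta_h>\eta_0$, then $e_h\ge\eta_0^2/(\alpha\|u\|)$ by Lemma 2.1, so (3.1) holds for $u_h$ with a smaller constant. Inserting $\eta_h\le Ce_h^{1/2}$ and $e_h\le C\eta_h$, respectively, into (3.1) yields (3.2). $\square$

**Remarks 3.1.** *(i) By (1.1) the lower bounds hold for $\eta_{DP}(v_h,q)$ with every admissible $q$. The estimates (3.1) also cover inexact discrete solutions.*

*(ii) Let $d=2$. If $e_h\le CN^{-s}$ on a sequence of meshes, then $s\le1/3$ and $\eta_h/e_h\ge cN^{2s-1/2}$. This ratio is unbounded for $s>1/4$.*

*(iii) Condition (O) excludes edges that follow the mesh directions, such as those of the square in [Bar15, Example 5.3].*

## 4. Galerkin solutions on band meshes

**4.1. Model problems.** From now on $\Omega=(-1,1)^2$, $\alpha=100$, and $g=\chi_{\{b>0\}}$, where $b$ is one of the following signed distance functions.

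**Example 4.1** ([Bar15, Example 5.4]). *Let $b(x)=1/2-|x|$, and set $\tau(x)=(-x_2,x_1)$.*

**Example 4.2.** *Let $b(x)=x_1$, and set $\tau(x)=(0,1)$.*

We write
$$A_\varepsilon=\{x\in\overline\Omega:|b(x)|\le\varepsilon\},\qquad\Gamma=A_0,\qquad\nu=\nabla b,\qquad b_\varepsilon=\max\{0,|b|-\varepsilon\}.$$
In both examples $\tau$ is affine and orthogonal to $\nu$. In $A_{1/4}$ we have $|\tau|\ge1/4$ and $|\Delta b|\le4$.

The form of the exact solutions is classical. We need a dual solution whose length decays linearly away from $\Gamma$, a property also used in [BTW22].

**Lemma 4.1.** *The minimizer $u$ takes constant values $u_\pm$ on $\{\pm b>0\}$, with $0<u_-<u_+\le0.99$. There is $p\in H_N(\operatorname{div};\Omega)$ with*
$$|p|\le1-|b|/2,\qquad|p-\nu|\le C|b|,\tag{4.1}$$
*such that for Lipschitz continuous $v$ and $X(v)=|\nabla v|-p\cdot\nabla v$ we have*
$$\eta^2(v)=\int_\Omega X(v)\,dx+\frac\alpha2\|u-v\|^2.\tag{4.2}$$
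*Moreover, almost everywhere in $\Omega$,*
$$|b||\nabla v|\le2X(v),\qquad|\tau\cdot\nabla v|^2\le C|\nabla v|X(v).\tag{4.3}$$

*Proof.* In Example 4.2 take $p=(1-|x_1|,0)$.

In Example 4.1 take $p=-2x$ in the disc. Outside the disc we use polar coordinates $(r,\theta)$. Let $k=\pi/(4-\pi/4)<1$ and
$$f(r)=\frac k2\Big(\frac4{\pi r}-r\Big),\qquad\beta(r)=\min\{1,(2r-1)^2\},\qquad\Psi(\theta)=\frac k2\Big(\tan\theta-\frac{4\theta}\pi\Big),$$
where $\Psi$ is extended from $[-\pi/4,\pi/4]$ to a $\pi/2$-periodic $C^1$ function. We set
$$p=-\big(f+\beta\Psi'/r\big)e_r+\beta'\Psi\,e_\theta.$$
The normal component is continuous across $r=1$, and $\operatorname{div}p=k$. Since $f(1/2)=1$ and $\beta(1/2)=\beta'(1/2)=0$, the field equals $\nu$ on $\Gamma$. It is Lipschitz continuous near $\Gamma$.

For $r>1$ and $|\theta|\le\pi/4$ we have $p=-\frac k2\big((r\cos^2\theta)^{-1}-r\big)e_r$. This vanishes on $\partial\Omega$ and has length at most $1/2$. For $t=2r-1\in[0,1]$, convexity and $0<f(1)<0.15$ give $0\le f\le1-0.85t$. We also have $|\Psi'|\le0.4$ and $|\Psi|\le0.05$, the extrema of $\Psi$ being attained where $\cos^2\theta=\pi/4$. With $\beta/r\le t$ and $\beta'=4t$ we get
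$$|p|\le1-0.85t+0.4t+0.2t=1-|b|/2.$$
This proves (4.1).

In both examples the function $\widetilde u=g+\alpha^{-1}\operatorname{div}p$ has the stated form. Since $p=\nu$ on $\Gamma$, the divergence theorem gives $-(\widetilde u,\operatorname{div}p)=\int_\Omega|D\widetilde u|$. Expanding the square, we find for every $v\in BV(\Omega)$ that
$$E(v)-E(\widetilde u)=\int_\Omega|Dv|+(v,\operatorname{div}p)+\frac\alpha2\|v-\widetilde u\|^2\ge0.$$
Hence $u=\widetilde u$, and (4.2) follows.

Finally, let $\xi$ be a unit vector and $X=1-p\cdot\xi\le2$. By (4.1) we have $|b|\le2X$ and $|\xi-p|^2\le2X$. Thus $|\tau\cdot\xi|\le C|\xi-\nu|\le CX^{1/2}$, which proves (4.3). $\square$

**4.2. Transversal triangulations.** We call $\mathcal T_0$ *transversal* if, for every $T\in\mathcal T_0$ and every $x\in T\cap\Gamma$, no side or median of $T$ is parallel to $\tau(x)$.

In Example 4.2 this means that the vertices of each element meeting $\Gamma$ have distinct first coordinates, none of which is the mean of the other two.

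For Example 4.1 a transversal triangulation can be constructed as follows. Let $(t_i)_{i\in\mathbb Z}$ repeat the values $1,-1,2,-2$. The triangles spanned by three consecutive points $(i,t_i)$ triangulate a strip containing $\mathbb R\times[-1,1]$, and none of their sides or medians is horizontal. Map the vertices by
$$(s,t)\mapsto\tfrac12(1+\mu t)(\cos\mu s,\sin\mu s),\qquad\mu=\pi/(2n).$$
On parts of the strip of bounded length this map is, up to an isometry and a dilation, $O(\mu)$-close to the identity in $C^1$. For large $n\in\mathbb N$ the image vertices therefore span a ring of triangles that covers a neighbourhood of $\Gamma$ and satisfies the condition. We triangulate the two remaining polygonal regions without adding nodes on the ring.

If $\mathcal T_0$ is transversal, then by Section 2.3 and compactness there are $0<\rho\le1/8$ and $c>0$ such that the unit tangent $t_F$ of every side of every bisection mesh satisfies
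$$|t_F\cdot\nu|\ge c\quad\text{on }F\cap A_{2\rho}.\tag{4.4}$$
In Example 4.2 this implies (O), with $U$ the interior of $A_\rho$. In Example 4.1 condition (O) holds for every $\mathcal T_0$.

**4.3. Confinement to the band.** The next lemma is the central step. On a mesh that coarsens rapidly outside $A_\varepsilon$, any variation of a discrete function outside $A_\varepsilon$ costs a fixed fraction of its size in energy, however close to $\Gamma$ it occurs.

**Lemma 4.2.** *Let $\mathcal T_0$ be transversal, $0\le\varepsilon\le\rho$, and let $\mathcal T$ be a bisection mesh with*
$$b_\varepsilon\le Lh_T\quad\text{on every }T\in\mathcal T.\tag{4.5}$$
*Then, with $C$ depending on $L$ but not on $\varepsilon$, every $v_h\in\mathcal S^1(\mathcal T)$ satisfies*
$$Q:=\int_{\Omega\setminus A_\varepsilon}|\nabla v_h|\,dx\le C\eta^2(v_h).$$

*Proof.* We argue as for Hardy's inequality. Let $\gamma$ be the odd continuous function that equals $\max\{0,t-\varepsilon\}$ on $[0,\rho]$, is affine on $[\rho,2\rho]$, and vanishes on $[2\rho,\infty)$. The Lipschitz field $Y=\gamma(b)\nu$ is supported in $A_{2\rho}$, has zero normal component on $\partial\Omega$, and satisfies $|Y|\le b_\varepsilon$.

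Its divergence $\gamma'(b)+\gamma(b)\Delta b$ vanishes almost everywhere in $A_\varepsilon$, is at least $1/2$ in $A_\rho\setminus A_\varepsilon$, and is bounded in modulus by $3/2$. Denoting jumps across interior sides by brackets, we obtain
$$\frac Q2-2\int_{\Omega\setminus A_\rho}|\nabla v_h|\,dx\le\int_\Omega|\nabla v_h|\operatorname{div}Y\,dx\le\sum_F\int_{F\cap A_{2\rho}}\big|[\nabla v_h]\big|\,b_\varepsilon\,ds.$$
The integral over $\Omega\setminus A_\rho$ is at most $(2/\rho)\eta^2(v_h)$ by (4.2) and (4.3). The jump $[\nabla v_h]$ is normal to $F$, so (4.4) gives $|[\nabla v_h]|\le C|\tau\cdot[\nabla v_h]|$ on $F\cap A_{2\rho}$. Hence
$$Q\le C\eta^2(v_h)+C\sum_{T\in\mathcal T}\|\tau\cdot\nabla v_h\|_{L^\infty(T)}\int_{\partial T}b_\varepsilon\,ds.\tag{4.6}$$

Let $x_T$ and $r_T$ be the centre and radius of the incircle of $T$. The divergence theorem and (4.5) show that
$$\int_{\partial T}b_\varepsilon\,ds=\frac1{r_T}\int_T\big(2b_\varepsilon+\nabla b_\varepsilon\cdot(x-x_T)\big)\,dx\le C|T\setminus A_\varepsilon|.$$
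Since $\tau\cdot\nabla v_h$ is affine on $T$, an inverse estimate and (4.3) give
$$\|\tau\cdot\nabla v_h\|_{L^\infty(T)}^2\le C|T|^{-1}\,\big|\nabla v_h|_T\big|\int_TX(v_h)\,dx.$$
The summand in (4.6) is therefore at most
$$C\Big(\int_{T\setminus A_\varepsilon}|\nabla v_h|\,dx\Big)^{1/2}\Big(\int_TX(v_h)\,dx\Big)^{1/2}.$$
It follows that $Q\le C\eta^2(v_h)+CQ^{1/2}\eta(v_h)$, which proves the lemma. $\square$

On such meshes the error is controlled by the gap itself instead of its square root.

**Proposition 4.1.** *Under the assumptions of Lemma 4.2 we have*
$$c\eta_h^2\le e_h\le C\big(\eta_h^2+\varepsilon^{1/2}\big).$$

*Proof.* The lower bound is part of Lemma 2.1. Let $a_\pm$ be the means of $u_h$ on $\Omega_\pm^\varepsilon=\{x\in\Omega:\pm b>\varepsilon\}$. They are bounded because $\|u_h\|\le\|u\|$. The domains $\Omega^\varepsilon_\pm$ are uniformly bi-Lipschitz equivalent to $\Omega^0_\pm$. The planar Sobolev–Poincaré inequality and Lemma 4.2 thus give
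$$\|u_h-a_\pm\|_{L^2(\Omega_\pm^\varepsilon)}\le C\eta_h^2.$$

To bound $u_h$ in the band, let $z=u_h-\Pi u_h$. From
$$E(u)\le E(\Pi u_h)\le E(u_h)-\|\nabla z\|_{L^1}$$
we get $\|\nabla z\|_{L^1}\le\eta_h^2$. Where $z\ne0$ we have $|u-u_h|\ge|z|+0.01$, so $\|z\|_{L^1}\le100e_h^2\le C\eta_h^2$. Sobolev's inequality gives $\|z\|\le C\eta_h^2$, and therefore
$$\|u_h\|_{L^2(A_\varepsilon)}\le C(\varepsilon^{1/2}+\eta_h^2).$$

Let $P$ be the $L^2$ projection onto $\operatorname{span}\{1,u\}$, which is the space of functions that are constant on each side of $\Gamma$. Comparison with the function that takes the values $a_\pm$ shows that
$$\|(1-P)(u-u_h)\|=\|(1-P)u_h\|\le C(\varepsilon^{1/2}+\eta_h^2).$$
Lemma 2.1 gives $(u-u_h,1)=0$ and $|(u-u_h,u)|\le2\eta_h^2/\alpha$. Hence $\|P(u-u_h)\|\le C\eta_h^2$. $\square$

**4.4. Construction of the meshes.** For $\ell\in\mathbb N$ let $h=2^{-\ell/2}$, and let $\mathcal T_h$ be the uniform mesh of generation $\ell$. Let $h\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is small and depends only on $\mathcal T_0$. Starting from $\mathcal T_0$, we bisect an element of generation less than $\ell$ that meets $A_\varepsilon$ and restore conformity. We repeat this as long as such an element exists and call the result $\mathcal T_{h,\varepsilon}$.

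The next lemma does not require transversality. The balance of terms in its energy bound is analogous to the one for finite differences in [CC23].

**Lemma 4.3.** *The mesh $\mathcal T_{h,\varepsilon}$ is a coarsening of $\mathcal T_h$ and satisfies (4.5) with $L$ depending only on $\mathcal T_0$. On this mesh,*
$$N\le C\varepsilon/h^2,\qquad\eta_h^2\le C\big(\varepsilon+h^2/\varepsilon^2\big).$$

*Proof.* By (2.1) no generation exceeds $\ell$, so the process terminates with a coarsening of $\mathcal T_h$. If $T'$ is created in the step for an element $T$ that meets $A_\varepsilon$, then on $T'$ we have
$$b_\varepsilon\le h_T+\operatorname{dist}(T,T')+h_{T'}\le Ch_{T'}.$$
For elements of $\mathcal T_0$ this bound is trivial, and (4.5) follows. Thus $h_T\ge c(h+b_\varepsilon)$ on every element, and
$$N\le C\int_\Omega(h+b_\varepsilon)^{-2}\,dx\le C(\varepsilon/h^2+1/h)\le C\varepsilon/h^2.$$

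For the energy bound let $\varphi(t)=\max\{0,1-|t|\}$ and
$$v(x)=u_-+\frac32(u_+-u_-)\int_{-\infty}^{b(x)/\varepsilon}\varphi^2\,dt.$$
We have $\mathcal I_hv=u$ on all elements that do not meet $A_\varepsilon$. The other elements have diameter at most $Ch$ and lie in $A_{C\varepsilon}\subset A_{1/4}$. On them, with $\varphi$ evaluated at $b/\varepsilon$,
$$\nabla v=|\nabla v|\,\nu,\qquad|\nabla v|\sim\varphi^2/\varepsilon,\qquad|D^2v|\le C\varphi/\varepsilon^2.$$
Put $\delta=h/\varepsilon\le1$. Since $\varphi$ varies by at most $C\delta$ on an element, $\zeta=\nabla(\mathcal I_hv-v)$ satisfies $|\zeta|\le C\delta(\varphi+\delta)/\varepsilon$ pointwise. The triangle inequality and (2.4) give
$$|\nabla\mathcal I_hv|-\nu\cdot\nabla\mathcal I_hv\le\min\Big\{2|\zeta|,\frac{|\zeta|^2}{2|\nabla v|}\Big\}\le C\delta^2/\varepsilon,$$
where the first entry is used for $\varphi\le\delta$ and the second for $\varphi>\delta$. By (4.1) we also have $|(\nu-p)\cdot\nabla\mathcal I_hv|\le C$, and clearly $|u-\mathcal I_hv|\le1$. Integration over a set of area at most $C\varepsilon$ and (4.2) yield $\eta_h^2\le\eta^2(\mathcal I_hv)\le C(\delta^2+\varepsilon)$. $\square$

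## 5. Optimal rates

**5.1. Refinement.** The product bound is attained for every error rate between $1/4$ and $1/3$.

**Theorem 5.1.** *In Example 4.1 or 4.2 let $\mathcal T_0$ be transversal, and let $1/4\le s\le1/3$. On the meshes $\mathcal T_{h,\varepsilon}$ with $\varepsilon=h^{4s/(1+2s)}$ we have, as $h\to0$,*
$$N\sim h^{-2/(1+2s)},\qquad e_h\sim N^{-s},\qquad\eta_h\sim N^{s-1/2}.$$
*In particular, among the bisection meshes of $\mathcal T_0$ with at most $N$ elements, the smallest Galerkin error has the exact order $N^{-1/3}$. On any sequence that attains this order we have $\eta_h\sim N^{-1/6}$.*

*Proof.* Put $n=h^{-2/(1+2s)}$. Then $\varepsilon=n^{-2s}$ and $h^2/\varepsilon^2=n^{2s-1}$. The restriction on $s$ means that
$$\varepsilon\le h^2/\varepsilon^2\le\varepsilon^{1/2}.$$
Lemma 4.3 and Proposition 4.1 give
$$N\le Cn,\qquad\eta_h\le Cn^{s-1/2},\qquad e_h\le Cn^{-s}.$$
By Theorem 3.1 we have $N^{1/2}e_h\eta_h\ge c$. Each of the three upper bounds is therefore also a lower bound, up to a constant.

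The choice $s=1/3$ and (3.2) determine the smallest error, since consecutive values of $n$ have a fixed ratio. Finally, if $e_h\le CN^{-1/3}$, then (3.1) and Lemma 2.1 give $cN^{-1/6}\le\eta_h\le CN^{-1/6}$. $\square$

**5.2. Coarsening.** We now determine how much accuracy can be gained by coarsening a uniform mesh.

**Theorem 5.2.** *In Example 4.1 or 4.2 let $\mathcal T_0$ be transversal, and let $h$ be sufficiently small.*

*(i) On the uniform mesh $\mathcal T_h$ we have $e_h\sim\eta_h\sim h^{1/3}$.*

*(ii) On its coarsening $\mathcal T_{h,\varepsilon}$ with $\varepsilon=h^{4/5}$ we have $e_h\sim h^{2/5}$ and $\eta_h\sim h^{1/5}$. Every bisection mesh coarser than $\mathcal T_h$ has $e_h\ge ch^{2/5}$.*

*(iii) On $\mathcal T_{h,h}$ we have $N\sim h^{-1}$ and $\min_{v_h}\|u-v_h\|\le CN^{-1/2}$, but $e_h\sim\eta_h\sim1$.*

*Proof.* (i) Refinement does not increase the minimal energy. Lemma 4.3 with $\varepsilon=h^{2/3}$ therefore gives $e_h\le C\eta_h\le Ch^{1/3}$. The estimate $e_h^2\eta_h\ge ch$ from (3.1) gives the converse bounds.

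(ii) This follows from Theorem 5.1 with $s=1/3$ and from (3.2), since every coarsening has $h_{\min}\ge ch$.

(iii) The elements meeting $\Gamma$ have size $h$, so $N\sim h^{-1}$ by Lemma 4.3. The nodal interpolant of $u$, with the value $u_+$ at nodes on $\Gamma$, differs from $u$ only on these elements. Its error is at most $Ch^{1/2}$.

Since $h\le Ch_T$ for all $T$, the mesh satisfies (4.5) with $\varepsilon=0$ and a larger $L$. Lemma 4.2 gives $\int_\Omega|\nabla u_h|\,dx\le C\eta_h^2$. If $\eta_h$ tended to zero along a subsequence, then $u_h\to u$ in $L^2(\Omega)$ and $u$ would be constant. Hence $\eta_h\ge c$, and Lemma 2.1 gives $c\le C^{-1}\eta_h^2\le e_h\le2\|u\|$. $\square$

**Remarks 5.1.** *(i) In Example 4.1, the case $s=1/4$ of Theorem 5.1 and part (i) of Theorem 5.2 hold for every $\mathcal T_0$, because (1.1) can replace Proposition 4.1.*

*(ii) The initial triangulation with two triangles used in [Bar15] is not transversal to the circle. All lower bounds of Section 3 apply to it, but our results only place its best error exponent in the interval $[1/4,1/3]$.*

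*(iii) The meshes $\mathcal T_{h,\varepsilon}$ are built from the known position of the edge, and the data are integrated exactly. The upper bounds for the estimator refer to an exact dual solution. We make no claim about an adaptive algorithm that finds these meshes.*
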